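# Count-Min: The Information in the Other Counters, for Random Counts of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard estimators for the Count-Min sketch read the counters of the queried item. They use the remaining counters, at most, to learn an error distribution. Does this lose information? If so, how precisely does the whole sketch determine a count?

We answer both questions for sketches of fixed depth and width $k\to\infty$ that hold $O(k)$ items, with fully random hashing and i.i.d. counts from a known law. The main result covers every nonincreasing count distribution of range polynomial in $k$, and any mixture of known and unknown keys. For all but $o(k)$ values of the number of unknown keys, the posterior probability of the true count is $k^{-R+o(1)}$ with high probability, where $R$ comes from an explicit minimum cut problem. This determines the size of optimal confidence sets up to a factor $k^{o(1)}$. The proof computes the entropy of the sketch using the polynomial Freiman–Ruzsa theorem.

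We also locate the point where the other counters begin to matter when only the query's key is known. For a Poisson number of items with mean count $o(k)$, the query's own counters are asymptotically sufficient for every bounded loss. For counts uniform on $\{1,\dots,k^\alpha\}$, with $1<\alpha<2$ and $\alpha/(\alpha-1)$ not an integer, we give a near-linear time estimator with the optimal limiting probability of an exact answer. It beats every estimator based on the query's own counters whenever the depth exceeds $\alpha/(\alpha-1)$.

## 1 Introduction

The Count-Min sketch [6] adds each item's count to one counter in each of $r$ rows. Ting [20] treated a pointwise query as a statistical problem: the $r$ counters of the query are noisy observations of its count, and the other counters reveal the distribution of the noise. The resulting Bayes estimator is optimal provided that this distribution is all the other counters reveal.

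They can reveal more, because every row contains the same items. Suppose the query has count $\theta$ and three of its counters hold $\theta+y_1$, $\theta+y_2$ and $\theta+y_3$. If each colliding item is alone in some other counter, then $y_1,y_2,y_3$ are themselves written in the sketch. One can search for a number whose removal from all three counters leaves values that occur elsewhere. When counts range up to $k^\alpha$, one expects about $k^{\alpha}(k/k^{\alpha})^3$ false solutions, which vanishes for $\alpha>3/2$. No other key is needed.

Longer chains of coincidences reveal still more, and an optimal estimator may combine all of them. The difficulty is to account for every possible way of doing so, including arithmetic relations that involve a constant fraction of the sketch.

This paper gives that account. Theorem 2 shows that, to first order, the entropy of the sketch is the value of a cut problem on the hash graph. Theorem 1 deduces how many digits of an individual count the sketch determines. It holds for fixed depth, $O(k)$ items and all but $o(k)$ values of the number of unknown keys. The counts must be i.i.d. and satisfy an entropy condition, which every nonincreasing law of polynomial range does. The theorem is informative when counts are of order $k^{\Omega(1)}$, and the estimator behind it is not efficient in general.

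Two further results concern estimation without other keys. Theorem 6 gives a fast estimator with the optimal probability of an exact answer for uniform counts of range $k^\alpha$, where $1<\alpha<2$ and $\alpha/(\alpha-1)$ is not an integer. Theorem 7 confirms the premise of [20] for every count law of mean $o(k)$, in the Poisson model.

Section 2 sets up the model, and Section 3 reviews earlier work. Section 4 states the main theorems, and Section 5 derives the limit on estimation from the entropy formula. Sections 6 and 7 treat the two explicit regimes, and Section 8 applies them to the choice of sketch parameters. The longer proofs are in the appendix.

## 2 Count-Min

The depth $r\ge2$ and a constant $\Lambda$ are fixed, and the width $k$ tends to infinity. Logarithms are natural unless a base is shown.

Item $i$ has a count $n_i$ and a *location* $I_i$, which is a set containing one counter from each row. All these choices of counters are uniform, mutually independent and independent of the counts. The sketch is $V=Mn$, where column $i$ of $M$ is the indicator of $I_i$. The *hash graph* joins each item to its counters.

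The sketch holds a query $q$, together with $m\le\Lambda k$ *listed* items and $d\le\Lambda k$ *hidden* items. The estimator knows the model and observes
$$D=(V,\ I_q,\ \text{the locations of the listed items}).$$
Hidden items represent unknown keys from a very large universe. The case $m=0$ is an ordinary pointwise query, and $m>0$ is the setting of joint estimation. An estimator is *local* if it depends on $D$ only through $(V_c)_{c\in I_q}$.

### 2.1 Count distributions

Each count comes with a *size* $a_i$, which measures its number of digits in base $k$. The pairs $(n_i,a_i)$ are i.i.d., and their law may depend on $k$. We call the law *diffuse* if $a_i$ takes $O(\log k)$ values in $[0,\Lambda]$ and
$$1\le n_i\le k^{a_i},\qquad H(n_i)=(\mathbb E a_i+o(1))\log k. \tag{1}$$
The upper bound on the entropy in (1) is automatic.

The uniform law on $\{1,\dots,\lfloor k^\alpha\rfloor\}$ is diffuse with $a_i=\alpha$. Every nonincreasing mass function $g$ on $\{1,\dots,k^{O(1)}\}$ is diffuse with $a_i=\lceil\log_2n_i\rceil/\log_2k$, since $g(s)\le1/s$ gives $H(n_i)\ge\mathbb E\log n_i$. This includes truncated Zipf–Mandelbrot laws whose parameters depend on $k$.

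## 3 Existing work

### 3.1 Estimation from the sketch

Ting [20] estimates the error distribution from the sketch. For a fixed count law with log-concave errors, he shows that the resulting rule converges to the best local estimator. Bayesian estimators under nonparametric priors are studied in [2, 4]. With known keys, least squares [12] and Counter Braids [13] use collisions to improve the estimates. We know of no published characterization of the best estimator when keys are unknown and counts are polynomially large.

### 3.2 Coincidences between counters

Verification decoding [14] uses repeated values to recover a vector when the matrix is known. The closest work with an unknown matrix is that of Murray and Tanner [17]. They recover a sparse binary matrix from many sketches of different vectors, assuming that distinct subsets of nonzero entries have distinct sums. Unlabeled sensing [21] treats a matrix known up to a permutation of its rows. We have a single sketch, and its counts are small enough that accidental coincidences are abundant.

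### 3.3 Techniques

Our main external tools are the entropic Balog–Szemerédi–Gowers lemma [9, 19] and the polynomial Freiman–Ruzsa theorem [10]. Several smaller ideas are also borrowed. Separating integers into digit levels resembles the deterministic network model of [1]. Lemma 9 adapts the pinning method for random matrices [5]. Lemma 10 uses Lück's integrality argument [15], and the relation between rank and matchings in sparse graphs is known from work such as [3]. Bounding the entropy of a frequency profile by counting partitions follows [18].

## 4 Our methods

Consider compressing the sketch, with length measured in units of $\log k$. Each counter $c$ stores its lowest $t_c$ digits directly. Item $i$ then has
$$u_{ic}=(a_i-t_c)_+$$
digits left to explain at $c$. A listed item writes these digits once for all its counters. A hidden item writes them at one counter. At each of its other counters it either writes them again or pays one unit for a pointer. This leads to the costs
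$$
w_i(t)=\begin{cases}\max_{c\in I_i}u_{ic},& i\text{ listed},\\[2pt]
\big(\max_{c\in I_i}u_{ic}-1\big)_++\sum_{c\in I_i}\min(1,u_{ic}),& i\text{ hidden}.\end{cases}
$$
For a collection $A$ of items, define
$$C_A(t)=\sum_ct_c+\sum_{i\in A}w_i(t),\qquad \Phi(A)=\min_{t\in[0,\Lambda]^{rk}}C_A(t).$$
Now let $A$ consist of the items other than the query, and add the query as a listed item. Set
$$J=\Phi(A+q)-\Phi(A),\qquad R=a_q-J.$$
Both lie in $[0,a_q]$ and depend only on the hash graph and the sizes. Our main theorem says that the sketch reveals $J$ digits of the count and leaves $R$ undetermined.

**Theorem 1.** *Suppose the count law is diffuse. Let $\ell=-\log_kP(n_q\mid D)$, where the posterior is evaluated at the true count. Then, uniformly in $m\le\Lambda k$,*
$$\frac1k\sum_{d\le\Lambda k}\mathbb E_{d,m}|\ell-R|\longrightarrow0.$$

By Markov's inequality, $\mathbb E|\ell-R|\to0$ uniformly outside a set of $o(k)$ values of $d$. We call the remaining values *typical*. For typical $d$ and fixed $\gamma\ge0$, $\epsilon>0$, the theorem gives matching bounds on confidence sets.

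- The set $\{s:P(s\mid D)\ge k^{-\gamma-\epsilon}\}$ has at most $k^{\gamma+\epsilon}$ elements. The probability that it misses $n_q$ while $R\le\gamma$ is $o(1)$.
- For any set of at most $k^\gamma$ values computed from $D$, the probability that it contains $n_q$ while $R\ge\gamma+\epsilon$ is $o(1)$. Indeed, its elements of posterior probability below $k^{-\gamma-\epsilon/2}$ have total posterior mass at most $k^{-\epsilon/2}$.

Theorem 1 follows from the optimality of the compression scheme. We state this in a form that tolerates some dependence.

**Theorem 2.** *Hash $d=O(k)$ hidden items and $O(k)$ listed items independently and uniformly. Let $A$ consist of the hidden items and a possibly random subset of the listed ones, and let $V=Mn$ be its sketch. The counts and sizes may have any joint law with the locations, provided that $1\le n_i\le k^{a_i}$ and the sizes lie in a fixed set of $O(\log k)$ values in $[0,\Lambda]$.*

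*Let $K$ be a discrete random variable that determines the listed items of $A$ and their locations. Assume*

1. $H(\text{hidden locations}\mid K)\ge rd\log k-o(k\log k)$;
2. $H(n\mid M,K)\ge\mathbb E\sum_{i\in A}a_i\log k-o(k\log k)$.

*Then*
$$H(V\mid K)=\mathbb E\,\Phi(A)\log k+o(k\log k).$$

*Proof.* See Appendix A.2. ∎

The idea of the lower bound is to reveal the sketch one digit layer at a time. At most times, further layers are nearly independent given the past. The sum of two layers is again distributed as a layer. The Freiman–Ruzsa theorem therefore forces the next layer to be nearly uniform on a subspace known to the observer. A sunflower argument turns this subspace into knowledge of specific pointers, and the information spent learning them is their cost in $\Phi$.

## 5 Optimal estimation

### 5.1 Properties of the cut problem

A *split* $\sigma$ partitions the location of each hidden item into blocks. Each listed item is a single block, and every block $B$ inherits the size $a_B$ of its item. Let $\pi(\sigma)$ be the sum of $|B|-1$ over hidden blocks, which is the number of pointers. Let $W(\sigma)$ be the largest total size of a set of blocks that can be matched to distinct counters they contain.

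**Lemma 3.** *We have*
$$\Phi(A)=\min_{\sigma,t}\Big[\pi(\sigma)+\sum_ct_c+\sum_B\max_{c\in B}(a_B-t_c)_+\Big]=\min_\sigma\,[\pi(\sigma)+W(\sigma)].$$

*Proof.* Fix $t$ and a hidden item $i$, and let $c^*$ maximize $u_{ic}$. Then $w_i=u_{ic^*}+\sum_{c\ne c^*}\min(1,u_{ic})$. In any partition, one counter of each block pays its $u_{ic}$ and the others pay $1$, and we may take $c^*$ to be the paying counter of its block. So the cost is at least $w_i$. Equality holds if $c^*$ is grouped with the counters having $u_{ic}>1$ and the rest are singletons. The second equality is linear programming duality for weighted bipartite matching. ∎

**Lemma 4.** *The value $J$ cannot increase when a nonincreasing function of $t$ is added to $C_A$. In particular, it cannot increase when an item is added or a listed item becomes hidden.*

*Proof.* The function $C=C_A$ is a sum of functions of one coordinate and nonincreasing functions of minima of coordinates. Hence it is submodular: $C(t\vee t')+C(t\wedge t')\le C(t)+C(t')$.

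Suppose $C'-C$ is nonincreasing. Let $t$ minimize $C+w_q$ and let $t'$ minimize $C'$. Then
$$(C'+w_q)(t\vee t')-C'(t')\le C(t\vee t')-C(t')+w_q(t)\le C(t)-C(t\wedge t')+w_q(t)\le J.$$
Each $w_i$ is nonincreasing. Hiding an item adds the sum of all but the largest of the numbers $\min(1,u_{ic})$, which is also nonincreasing. ∎

### 5.2 Proof of Theorem 1

Write $\bar J(d,m)=\mathbb E_{d,m}J$ and $\bar J(d)=\bar J(d,m)$. Fix $\beta>0$, let $b=\lceil\beta k\rceil$, and take $b\le d\le\Lambda k$. Theorem 2 applies to every sequence of instances, so the error terms below are uniform in $d$ and $m$.

**The mean of $\ell$.** Let $\mathcal H(d,m)\log k$ be the entropy of a sketch of $d$ hidden and $m$ listed items, given the listed locations. Subtracting the query from the sketch shows that
$$I(n_q;D)/\log k=\mathcal H(d,m+1)-\mathcal H(d,m).$$
The left side is nonincreasing in $m$, since an estimator can add a simulated listed item. By Theorem 2 and Lemma 4, it is therefore at least
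$$\frac{\mathcal H(d,m+b)-\mathcal H(d,m)}b=\frac1b\sum_{s=0}^{b-1}\bar J(d,m+s)+o(1)\ge\bar J(d+b)+o(1).$$
Since $\mathbb E\ell\cdot\log k=H(n_q)-I(n_q;D)$, equation (1) gives
$$\mathbb E(\ell-R)\le\bar J(d)-\bar J(d+b)+o(1). \tag{2}$$

**The lower tail of $\ell$.** Among the $d+1$ items that are not listed, fix a set $Q$ of $b$ items. For $q\in Q$, let $\ell_q,J_q,R_q$ be the quantities obtained when $q$ is the query and the other $d$ are hidden.

Let $A_0$ consist of all items outside $Q$, and put $J_q^0=\Phi(A_0+q)-\Phi(A_0)$. By Lemma 4, $J_q\le J_q^0$, and $\mathbb EJ_q^0\le\bar J(d-b)$. Define
$$S=\{q\in Q:\ell_q<a_q-J_q^0\}.$$

Let $A$ be the full collection with all of $Q$ listed. Let $K$ consist of its listed locations and the set $S$. We have $H(S)=O(k)$. Also, the counts of any random set of items have entropy, given the set, at most their expected total size times $\log k$, plus $o(k\log k)$. It follows from (1) that
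$$H(n_S\mid K)\ge\mathbb E\sum_{q\in S}a_q\log k-o(k\log k).$$
The same two facts show that Theorem 2 applies to $A$ with side information $K$, and to $A\setminus S$ with side information $(K,n_S)$. Therefore
$$
\begin{aligned}
H(n_S\mid V,K)&=H(n_S\mid K)+H(V\mid n_S,K)-H(V\mid K)\\
&\ge\mathbb E\Big[\sum_{q\in S}a_q+\Phi(A\setminus S)-\Phi(A)\Big]\log k-o(k\log k)\\
&\ge\mathbb E\sum_{q\in S}(a_q-J_q^0)\log k-o(k\log k).
\end{aligned}
$$
The last step adds the items of $S$ one at a time and uses Lemma 4.

On the other hand, $(V,K)$ determines the product over $q\in S$ of the individual posteriors. Gibbs' inequality gives $H(n_S\mid V,K)\le\mathbb E\sum_{q\in S}\ell_q\log k$. Hence
$$\mathbb E\sum_{q\in Q}(a_q-J_q^0-\ell_q)_+=o(k).$$
By symmetry over $Q$,
$$\mathbb E(R-\ell)_+\le\bar J(d-b)-\bar J(d)+o(1). \tag{3}$$

**Averaging.** Equations (2) and (3) give $\mathbb E|\ell-R|\le2[\bar J(d-b)-\bar J(d+b)]+o(1)$. The function $\bar J$ is monotone with values in $[0,\Lambda]$, so the sum over $d\ge b$ is at most $4\Lambda b+o(k)$. The terms with $d<b$ contribute at most $2\Lambda b$. Let $k\to\infty$ and then $\beta\to0$. ∎

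### 5.3 Counts of equal size

Suppose all sizes equal $\alpha\ge1$. By Lemma 3 and König's theorem, it suffices to take $t_c=\alpha$ on a set $T$ and $t_c=0$ elsewhere. Thus
$$\Phi(A)=\min_T\Big[\alpha|T|+\sum_{i\text{ listed},\ I_i\not\subseteq T}\alpha+\sum_{i\text{ hidden},\ I_i\not\subseteq T}\big(\alpha-1+|I_i\setminus T|\big)\Big].$$

On a tree this has a simple solution. Root the hash graph at the query, and write $i\prec c$ or $b\prec i$ for children. Define the *spare capacity* of a counter by
$$
\kappa_c=\Big(\alpha-\sum_{i\prec c}e_i\Big)_+,\qquad
e_i=\begin{cases}\max\{1,\ \alpha-\sum_{b\prec i}(\kappa_b-1)_+\},&i\text{ hidden},\\ \max\{0,\ \alpha-\sum_{b\prec i}\kappa_b\},&i\text{ listed}.\end{cases} \tag{4}
$$

**Proposition 5.** *Suppose a ball of odd radius around the query is a tree. Run (4) from its boundary counters and evaluate $\min(\alpha,\sum_{c\in I_q}\kappa_c)$. Boundary values $\kappa=0$ give a lower bound on $J$, and boundary values $\kappa=\alpha$ give an upper bound.*

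*Proof.* Lemma 4 holds equally on $\{0,\alpha\}^{rk}$. Deleting the items outside the ball can only increase $J$. Forcing the boundary into $T$, by a large nonincreasing penalty, can only decrease it. Both operations leave a problem on a tree.

Let $\delta_c$ be the optimal cost of the subtree at $c$ when $c\in T$, minus the optimal cost when $c\notin T$. Up to a common constant, a hidden child $i$ and its descendants cost
$$\alpha+\sum_{b\prec i}\min(\delta_b,1)\quad\text{if }c\notin T,\qquad \min\Big\{\sum_{b\prec i}\delta_b,\ \alpha-1+\sum_{b\prec i}\min(\delta_b,1)\Big\}\quad\text{if }c\in T.$$
For a listed child the costs are $\alpha+\sum_b\min(\delta_b,0)$ and the minimum of this with $\sum_b\delta_b$. In both cases the difference is $e_i$, with $\kappa_b=(\delta_b)_+$. So $\delta_c=\alpha-\sum_ie_i$. Finally, the query either pays $\alpha$ or moves all its counters into $T$, at cost $\sum_{c\in I_q}\kappa_c$. ∎

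## 6 An efficient optimal estimator

Let $1<\alpha<2$ and $h=\lceil\alpha/(\alpha-1)\rceil$, so that $h\ge3$.

**Algorithm 1 (Lookup estimator).**

1. If two counters of the query hold the same value, return that value.
2. Let $\mathcal V$ be the set of positive values held by counters outside $I_q$.
3. If some $s$ satisfies $V_c-s\in\mathcal V$ for at least $h$ counters $c\in I_q$, return $s$.
4. Otherwise return $\min_{c\in I_q}V_c$.

Sorting the differences implements this in $O(k\log k)$ operations.

**Theorem 6.** *Let the counts be uniform on $\{1,\dots,\lfloor k^\alpha\rfloor\}$, where $1<\alpha<2$ and $\alpha/(\alpha-1)$ is not an integer. Let $m=0$ and $d/k\to\lambda>0$. Put*
$$v=\lambda e^{-\lambda}\big(1-(1-e^{-\lambda})^{r-1}\big),\qquad u=1-e^{-\lambda}-v.$$
*The smallest probability that an estimator differs from $n_q$ converges to*
$$\sum_{j=0}^{\min(h-1,r)}\binom rj v^ju^{r-j}, \tag{5}$$
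*and the Lookup estimator attains this limit. For local estimators the corresponding limit is $(1-e^{-\lambda})^r$, which is larger whenever $r\ge h$.*

*Proof.* With probability $1-o(1)$, the ball of radius 5 around the query is a tree with at most $\log k$ vertices. We condition on locations with this property.

For $c\in I_q$, let $O_c$ be the set of other items in $c$. These sets are disjoint. Call $c$ *clean* if $O_c$ is empty. Call it *simple* if $O_c$ is a single item that is alone in another counter. By the Poisson limit, the $r$ counters are asymptotically independent, and each is clean with probability $e^{-\lambda}$ and simple with probability $v$. So (5) is the limiting probability of the event $\mathcal E$ that no counter is clean and fewer than $h$ are simple.

**Lower bound.** In (4), a counter with a child has $\kappa\le\alpha-1<1$. Hence an item has $e_i=1$ if it is alone in one of its child counters, and $e_i=\alpha$ otherwise. A counter of the query therefore has $\kappa=\alpha$ if it is clean, $\kappa=\alpha-1$ if it is simple, and $\kappa=0$ otherwise. On $\mathcal E$, Proposition 5 gives
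$$R\ge\alpha-(h-1)(\alpha-1)>0.$$
Theorem 1 now gives the lower bound (5) for typical $d$. For any other $d$, choose a typical $d'\le d$ with $d-d'=o(k)$. An estimator for $d$ yields one for $d'$ by adding simulated items, so the bound holds for $d$ too.

**The Lookup estimator.** Any $j$ linearly independent linear forms in the counts vanish together with probability $O(k^{-\alpha j})$. So, with high probability, step 1 applies exactly when two counters are clean, and it is then correct. Suppose at most one counter is clean. We show that step 3 has no false solution.

A solution consists of $h$ counters $c\in I_q$ and witnesses $c'\notin I_q$ for which the differences $V_c-V_{c'}$ agree. Call a witness *near* if it contains an item of some $O_c$.

Suppose no witness is near. Compare all the differences with one of them, choosing the clean counter if it is among the $h$. Each of the resulting $h-1$ equations has a variable from $O_c$ that appears in no other. A union bound over witnesses gives probability $O(k^{h-\alpha(h-1)})=o(1)$.

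Suppose some witness is near. There are $O(k\log k)$ possible equations that involve a near witness. With probability $1-O(k^{1-\alpha}\log k)$, only those that are identities of linear forms hold. Then all $h$ differences are the same form. Since the sets $O_c$ are disjoint, each witness $c'$ must contain exactly the items $O_c\sqcup Z$, for one common set $Z$. At least two of these $O_c$ are nonempty, because $h\ge3$. An item in $Z$ would then close a cycle of length at most 8 through the query. So $Z$ is empty and the solution is $n_q$.

Outside $\mathcal E$, either the true solution exists in step 3 or the minimum is exact. This proves that (5) is attained.

**Local estimators.** If no counter is clean, each value of $(n_q,(V_c)_{c\in I_q})$ has probability $O(k^{-\alpha(r+1)})$. The counters take at most $(k^\alpha\log k)^r$ values, so a local estimator succeeds with probability $o(1)$. If some counter is clean, the minimum succeeds. ∎

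## 7 Small counts

Let the number of hidden items be Poisson$(\lambda k)$ for a fixed $\lambda>0$, and let $m=0$. All counts, including that of the query, have mass function $g=g_k$. Let $f$ be the Compound-Poisson$(\lambda,g)$ mass function. The best local estimator is, up to $o(1)$ in risk, the Bayes rule of [20] for the posterior proportional to $g(s)\prod_{c\in I_q}f(V_c-s)$.

**Theorem 7.** *Suppose the mean of $g$ is $o(k)$. For every loss with values in $[0,1]$, the risk of the best local estimator exceeds that of the best estimator by $o(1)$.*

*Proof.* See Appendix A.3. ∎

No assumption on the shape of $g$ is needed. In terms of the stream, local estimation is optimal when the expected length is $o(k^2)$. Theorem 6 shows that this fails at length $k^{2+\epsilon}$ for arbitrarily small $\epsilon$, once the depth is large enough.

## 8 Tuning sketch parameters

In the setting of Theorem 6, take $r=10$, $\lambda=1$ and $\alpha=1.6$. The limiting error probability is $1.0\%$ for the best local estimator and $0.020\%$ for the Lookup estimator.

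The gain also changes the memory needed for error probability $\delta$. The sketch uses $r/\lambda$ counters per item. We let $k\to\infty$ first and then $\delta\to0$. For local estimators, the usual Bloom filter calculation gives $\lambda=\log2$ and about $2.08\log(1/\delta)$ counters per item.

For the Lookup estimator with $\lambda=1$, expression (5) is $(1-2/e+o(1))^r$ as $r\to\infty$. So $0.76\log(1/\delta)$ counters per item suffice for small $\delta$. This holds for every $\alpha$ covered by the theorem, however close it is to 1.

## 9 Discussion

Theorem 1 determines the number of plausible values of a count. These values need not form an interval, and $R=0$ guarantees $k^{o(1)}$ candidates rather than a single one. The results are asymptotic, and we have not measured how large $k$ must be for the gains to appear.

Two questions remain open. The first is whether the bound of Theorem 1 can always be attained in polynomial time. The second is the exact mean squared error for large counts, which requires information finer than the exponent $R$.

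## 10 Conclusion

At fixed depth and bounded load, the other counters of a Count-Min sketch act only as an error distribution while the mean count is small compared with the width. For larger counts they can identify the errors themselves. For diffuse count laws and typical numbers of items, a minimum cut on the hash graph gives the amount of this information to first order.

## A Proofs

Write $N=k\log k$. Constants in $O(\cdot)$ depend only on $r$ and on the bounds for the sizes and the number of items. Terms $o(\cdot)$ may also depend on a fixed prime $p$ and on other fixed parameters.

### A.1 Tools

For random variables in a finite abelian group, let
$$\operatorname{dist}(X,Y)=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$
where $X',Y'$ are independent copies. We use the following published results.

- **Balog–Szemerédi–Gowers** [9, Lemma A.2]. If $Z=X+Y$, then
$$\mathbb E_z\operatorname{dist}(X|_{Z=z},\,Y|_{Z=z})\le3I(X;Y)+2H(Z)-H(X)-H(Y).$$
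- **Polynomial Freiman–Ruzsa** [10, Theorem 1.3]. For $X$ in $\mathbb F_p^n$ there is a subspace $U$ with $\operatorname{dist}(X,\mathrm{Unif}(U))\le Cp^3\operatorname{dist}(X,X)$, where $C$ is absolute.
- **Marton's inequality** [16]. A law $P$ and a product law $Q$ on $n$ coordinates have a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$.
- **Sunflowers** [7]. Any family of more than $j!\,L^j$ sets of size $j$ contains $L$ sets whose pairwise intersections all equal one set, the *kernel*. The remaining parts are the *petals*.
- **Matching polynomials** [8, 11]. The matching polynomial of a graph of maximum degree at most $\Delta\ge2$ has real roots in $[-\Delta,\Delta]$. If the girth exceeds $g$, its top $g+1$ coefficients agree with those of the characteristic polynomial.

A *layer* is a vector $M'y\bmod p$, where $M'$ consists of some columns of $M$ and $y$ is a vector of digits in $\mathbb F_p$.

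**Lemma 8.** *Let $Z$ determine the matrices of $O(\log k)$ layers $X$. Suppose the entropy of their digits given $Z$ is within $o(N)$ of its maximum. Then there are coupled layers $\tilde X$ with the same matrices, whose digits are i.i.d. uniform given $Z$, such that $H(X-\tilde X)=o(N)$.*

*Proof.* There are $O(N)$ digits. By Marton's inequality given $Z$, and Jensen's inequality, the coupling changes $o(N)$ digits in expectation. Each change affects $r$ entries of $X$. An array of $O(N)$ elements of $\mathbb F_p$ with $o(N)$ expected nonzero entries has entropy $o(N)$. ∎

**Lemma 9.** *For every subspace $U\subseteq\mathbb F_p^{rk}$ there is a family $\mathcal B(U)$ of at most $k(\log k)^{O(1)}$ sets of counters with two properties.*

1. *Adjoining their indicators to $U$ increases its dimension by $O(k/\log k)$.*
2. *Every set of at most $r$ counters whose indicator lies in $U$ is a disjoint union of members of $\mathcal B(U)$.*

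*Proof.* Let $L=\lceil(\log k)^{r+2}\rceil$. Start with the sets of size at most $r$ whose indicators lie in $U$. Repeatedly add differences of nested members and kernels of sunflowers of $L$ members. Call the final family $\mathcal D$.

Choose a set $P$ by including each counter independently with probability $1/\log k$. A given sunflower has no petal inside $P$ with probability at most $\exp(-\log^2k)$. Only $k^{O(1)}$ sunflowers were used. So some $P$ of size $O(k/\log k)$ contains a petal of each. By induction, all indicators of members of $\mathcal D$ lie in $U+\mathbb F_p^P$.

Let $\mathcal B(U)$ consist of the minimal nonempty members of $\mathcal D$. Property 1 has just been shown, and closure under differences gives property 2. If a counter lay in more than $r\cdot r!\,L^r$ minimal members, then $L$ of them of equal size would form a sunflower. Its kernel would be a smaller nonempty member of $\mathcal D$, which is impossible. This bounds $|\mathcal B(U)|$. ∎

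**Lemma 10.** *For a split and a subset of its blocks, let $M'$ be the matrix of their indicators and let $\nu(M')$ be its bipartite matching number. Then*
$$\mathbb E\max_{M'}\big[\nu(M')-\operatorname{rank}_{\mathbb F_p}M'\big]\le O(k/\log p)+o(k).$$

*Proof.* Let $\rho$ be the rank over $\mathbb Q$. A nonzero minor of order $\rho$ has absolute value at most $r^{\rho/2}$, by Hadamard's inequality. It is divisible by $p^{\rho-\operatorname{rank}_{\mathbb F_p}M'}$. So the two ranks differ by $O(k/\log p)$, and it remains to compare $\rho$ with $\nu$.

Fix $\Delta\ge r$ and an even number $g$. Delete the counters of degree above $\Delta$ in the original hash graph, and one counter from each of its cycles of length at most $g$. The expected number of such cycles is bounded as $k\to\infty$. So we delete $O(k/\Delta)+o(k)$ counters in expectation, and each deletion changes $\rho$ and $\nu$ by at most one. Splitting does not decrease girth. Hence every $M'$ now gives a graph on $n'=O(k)$ vertices with degrees at most $\Delta$ and girth above $g$.

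Zero is a root of its characteristic polynomial with multiplicity $n'-2\rho$, and of its matching polynomial with multiplicity $n'-2\nu$. Both polynomials are monic, with integer coefficients and roots in $[-\Delta,\Delta]$. For each, the product of the nonzero roots has absolute value at least 1. So for $0<\zeta<1$, at most $n'\log\Delta/\log(1/\zeta)$ roots satisfy $0<|z|\le\zeta$.

By Newton's identities, the sum of $(1-z^2/\Delta^2)^{g/2}$ over the roots is the same for both polynomials. Therefore
$$2|\rho-\nu|\le n'\Big[\frac{\log\Delta}{\log(1/\zeta)}+(1-\zeta^2/\Delta^2)^{g/2}\Big].$$
Let $k\to\infty$, then $g\to\infty$, then $\zeta\to0$, and finally $\Delta\to\infty$. ∎

### A.2 Proof of Theorem 2

The sizes have entropy $O(k\log\log k)=o(N)$, so we may include them in $K$.

**Upper bound.** Take optimal $\sigma$ and $t$ in Lemma 3, and put $b_c=\lceil t_c\log_2k\rceil$. Describe $V$ by the following data.

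1. The multiset of hidden blocks. If there are $x$ blocks of cardinality $j$, they cost $\log\binom{(rk)^j+x}{x}\le(j-1)x\log k+O(k)$. The total is $\pi(\sigma)\log k+O(k)$.
2. The size $a_B$ of each block, and the degree and $b_c$ of each counter. This costs $o(N)$.
3. The count of each block $B$, with its lowest $\min_{c\in B}b_c$ bits removed. This costs $\max_{c\in B}(a_B-t_c)_+\log k+O(1)$ per block.
4. The unexplained part of each counter, which is at most $\deg(c)2^{b_c}$. This costs $\sum_ct_c\log k+O(k)$.

The total is $\Phi(A)\log k+o(N)$. The rest of the proof is the lower bound.

**Step 1: digit layers.** Fix a prime $p$ and a small $\eta>0$. Let $s=\lfloor\Lambda/\eta\rfloor$, $L=\lfloor\eta\log_pk\rfloor$ and $j_i=\lfloor a_i/\eta\rfloor$. Item $i$ is *active in band $j$* if $j\le j_i$. Let $M_j$ consist of the columns active in band $j$. Expand
$$n_i=\sum_{j\le j_i}\sum_{l\le L}y_{ijl}\,p^{(j-1)L+l-1}+p^{j_iL}z_i,$$
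where the $y_{ijl}$ are base $p$ digits. Define the layers $X_{jl}=M_jy_{\cdot jl}\bmod p$.

We have $z_i\le k^{a_i}p^{-j_iL}\le k^\eta p^s$. By the first inequality and assumption 2, the digits have entropy within $o(N)$ of the maximum, given $(M,K)$. By the second, the contribution of the $z_i$ to $V$ has entropy $O(\eta N)+o(N)$. To see this, list at each counter its degree and the pairs $(j_i,z_i)$ of its items.

Each carry vector $\lfloor M_jy_{\cdot jl}/p\rfloor$ is nonnegative with sum $O(k)$, so it has $e^{O(k)}$ possible values. All carries together have entropy $O(ksL)=O(N/\log p)$.

The sketch, the carries and the contribution of the $z_i$ determine all the layers. By Lemma 8, we may replace the digits by i.i.d. uniform ones given $(M,K)$. Extend each band to an infinite sequence of such layers. For $\mathbf l=(l_1,\dots,l_s)$, set
$$F(\mathbf l)=H\big((X_{jl})_{j\le s,\ l\le l_j}\mid K\big).$$
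We have shown that
$$H(V\mid K)\ge F(L,\dots,L)-O(\eta+1/\log p)N-o(N). \tag{6}$$

**Step 2: a time at which layers are nearly independent.** Layers within a band are exchangeable. So $F$ is concave in each coordinate, with increments in $[0,rk\log p]$. Within any subsequence, we can pass to a further one along which $\mathbb E\Phi(A)/k$ converges and
$$F(\lfloor\tau\log_pk\rfloor)/N\to\psi(\tau)$$
locally uniformly in $\tau\in\mathbb R_+^s$. The limit is Lipschitz and concave in each coordinate. Its partial derivatives $\psi_j$ all exist at almost every point. Fix such a point $\tau$ with positive coordinates.

Consider the second differences
$$\Delta_j=2F(\mathbf l)-F(\mathbf l-\mathbf e_j)-F(\mathbf l+\mathbf e_j)\ge0.$$
Their sum along a line in direction $j$ is at most $rk\log p$. Averaging over a box of side $\sqrt{\log k}$, we find $\mathbf l=(\tau+o(1))\log_pk$ with $\Delta_j=o(k)$ for all $j$. Concavity also gives
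$$F(\mathbf l+\mathbf e_j)-F(\mathbf l)=(\psi_j+o(1))\,k\log p. \tag{7}$$
Let $G$ consist of $K$ and the layers up to $\mathbf l$.

**Step 3: the observer knows a subspace.** Fix a band $j$. Let $G^-$ be $G$ without its last layer from that band, and let $X,X'$ be two fresh layers from the band. Then $I(X;X'\mid G^-)=\Delta_j$.

Each of the pairs $(X+X',X)$ and $(X+X',X')$ is again distributed as two fresh layers. So conditioning on $(G^-,X+X')$ amounts to conditioning on $G$, with $X+X'$ as the last layer. The Balog–Szemerédi–Gowers lemma, applied given $G^-$, yields
$$\mathbb E\operatorname{dist}(X|_G,X|_G)\le3\Delta_j=o(k).$$
The Freiman–Ruzsa theorem now gives a subspace $U^0$, determined by $G$, such that $\delta=\operatorname{dist}(X|_G,\mathrm{Unif}(U^0))$ has mean $o(k)$.

For each value of $G$,
$$\delta=H(X\bmod U^0)+\tfrac12\big(\log|U^0|-H(X)\big),\qquad H(X)\le\log|U^0|+H(X\bmod U^0).$$
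These imply
$$H(X\bmod U^0)\le2\delta,\qquad \log|U^0|+H(X\bmod U^0)\le H(X)+2\delta.$$

Let $U_j$ be the sum of $U^0$ and the column span of $M_j$. Given $(G,M)$, the variable $X\bmod U^0$ is uniform on $U_j/U^0$. So $\mathbb E\log|U_j/U^0|\le H(X\bmod U^0\mid G)=o(k)$. In particular, $U_j$ can be described from $G$ by naming $o(k)$ columns on average, at cost $r\log k$ each. Together with (7), this gives
$$H(U_j\mid G)=o(N),\qquad\mathbb E\dim U_j\le(\psi_j+o(1))k. \tag{8}$$

**Step 4: the observer knows a split.** Partition the location of each hidden item active in band $j$ into members of $\mathcal B(U_j)$. Let $Y_j$ be the multiset of these blocks, without their owners. It consists of $O(k)$ members of a family of size $k(\log k)^{O(1)}$. Hence $H(Y_j\mid U_j)=O(k\log\log k)$, and $H(Y_j\mid G)=o(N)$.

For each hidden item, take the finest common coarsening of its partitions. Use singletons if it is active in no band. This defines a split $\sigma$. Let $Y$ be its multiset of hidden blocks.

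To recover $Y$ from $Y_1,\dots,Y_s$, number the hidden incidences at each counter. Record how many there are, and which incidence each block uses. The blocks of $\sigma$ are then the connected components of the overlapping blocks. This record has expected length $O(sk)$, because $\mathbb E\sum_c\deg(c)^2=O(k)$. So
$$H(Y\mid G)=o(N). \tag{9}$$

Let $M_j^\sigma$ be the matrix of the blocks of $\sigma$ whose items are active in band $j$. Its hidden blocks are disjoint unions of members of $\mathcal B(U_j)$, and its listed columns lie in $U_j$. By (8) and Lemma 9,
$$\mathbb E\operatorname{rank}_{\mathbb F_p}M_j^\sigma\le(\psi_j+o(1))k. \tag{10}$$

**Step 5: paying for the pointers.** Regard $\sigma$ as a list of partitions of the $r$ rows, one for each hidden item. It has $e^{O(k)}$ possible values. We may therefore apply Lemma 8 with $Z=(M,K,\sigma)$ to make the digits i.i.d. uniform given $Z$. This preserves (9), since the layers change by an array of entropy $o(N)$. It also preserves $F$ and (10). Since $Y$ is a function of $Z$, the layers of each band are now exchangeable given $K$, $Y$ and the other bands.

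By (9),
$$F(\mathbf l)=H(Y\mid K)+H(G\mid K,Y)-o(N).$$

For the first term, the hidden locations are determined by $Y$ and the owners of its $rd-\pi(\sigma)$ blocks. Naming an owner costs at most $\log k+O(1)$. Assumption 1 gives
$$H(Y\mid K)\ge\mathbb E\pi(\sigma)\log k-o(N).$$

The second term is at least the sum over $j$ of the entropy of band $j$, given $K$, $Y$ and the other bands. Let $x=\lfloor\epsilon\log_pk\rfloor$ for a fixed $\epsilon>0$. By exchangeability and (9), the $j$th summand is at least
$$\frac{l_j}x\,H(x\text{ further layers of band }j\mid G,Y)\ge\frac{l_j}x\big[F(\mathbf l+x\mathbf e_j)-F(\mathbf l)-o(N)\big].$$
Divide by $N$, let $k\to\infty$, and then let $\epsilon\to0$. We obtain
$$\psi(\tau)\ge\limsup\frac{\mathbb E\pi(\sigma)}k+\sum_j\tau_j\psi_j.$$
By (10) and Lemma 10,
$$\psi(\tau)\ge\limsup\frac1k\,\mathbb E\Big[\pi(\sigma)+\sum_j\tau_j\,\nu(M_j^\sigma)\Big]-O\Big(\sum_j\tau_j/\log p\Big). \tag{11}$$

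**Step 6: the cut.** Take a matching of weight $W(\sigma)$. Its blocks that are active in band $j$ form a matching in $M_j^\sigma$. Rounding each size down to a multiple of $\eta$ loses at most $\eta rk$, so
$$\eta\sum_j\nu(M_j^\sigma)\ge W(\sigma)-\eta rk.$$
By Lemma 3, the bracket in (11) is at least $\Phi(A)-\eta rk-rk\sum_j|\tau_j-\eta|$.

Let $\tau\to(\eta,\dots,\eta)$ through points where the partial derivatives exist. Since $s\eta\le\Lambda$,
$$\psi(\eta,\dots,\eta)\ge\lim\mathbb E\Phi(A)/k-O(\eta+1/\log p).$$
The initial subsequence was arbitrary. Combining this with (6), and then letting $\eta\to0$ and $p\to\infty$, proves the theorem. ∎

### A.3 Proof of Theorem 7

By the Mecke formula, the risk of an estimator $\phi$ under a loss $\mathcal L$ equals
$$\frac1{\lambda k}\,\mathbb E\sum_i\mathcal L(\phi(V,I_i),n_i),$$
where $V$ now contains only the Poisson collection of items.

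Let $N_s$ be the number of items with count $s$, and let $N_{cs}$ be the number of these in counter $c$. The profile $P=(N_s)_s$ is a partition of the total count, whose mean is $o(k^2)$. An integer $x$ has $e^{O(\sqrt x)}$ partitions. Hence $H(P)=o(k)$.

Within one row $V^a$, the contents $Z_c=(N_{cs})_s$ of the counters are i.i.d. They remain independent given $V^a$. So
$$\sum_cI(Z_c;P\mid V^a)\le H(P),$$
and by symmetry each term is $o(1)$. For $c$ in row $a$, define
$$w(c,s)=\frac{\mathbb E[N_{cs}\mid P,V^a]}{\lambda kg(s)},\qquad \tilde w(c,s)=\frac{\mathbb E[N_{cs}\mid V^a]}{\lambda kg(s)}=\frac{f(V_c-s)}{kf(V_c)}.$$
The number of items in a counter has bounded second moment. The Pinsker and Cauchy–Schwarz inequalities therefore give
$$\mathbb E\sum_sg(s)\sum_c|w(c,s)-\tilde w(c,s)|=o(1). \tag{12}$$

Put $\rho_s=N_s/(\lambda kg(s))$. Given the counts and $V$, the rows are independent, and an item of count $s$ lies in counter $c$ with probability $w(c,s)/\rho_s$. So the risk is
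$$\mathbb E\sum_{s:N_s>0}g(s)\rho_s\sum_I\prod_{c\in I}\frac{w(c,s)}{\rho_s}\ \mathcal L(\phi(V,I),s),$$
where $I$ ranges over locations.

Let $\mu$ be the mean of $g$, let $\omega=(k/\mu)^{1/3}$, and let $\mathcal G=\{s:g(s)\ge\omega/k\}$. Separating the values above $\omega\mu$ shows that $g(\mathcal G^c)\le2/\omega=o(1)$.

Uniformly for $s\in\mathcal G$, we have $\rho_s\to1$ in every $L^j$ with $j<\infty$. The same holds for the sum of $\tilde w(c,s)$ over row $a$, since this sum is $\mathbb E[\rho_s\mid V^a]$. Replace the $r$ factors $w/\rho_s$ by $\tilde w$, one at a time. By (12), the total error tends to zero in probability when $s$ is drawn from $g$ restricted to $\mathcal G$. The moment bounds make it uniformly integrable. Thus, uniformly in $\phi$, the risk is
$$\mathbb E\sum_I\sum_{s\in\mathcal G}g(s)\prod_{c\in I}\tilde w(c,s)\ \mathcal L(\phi(V,I),s)+o(1).$$
For each $I$, the weights in the inner sum depend only on $(V_c)_{c\in I}$. The expression is therefore minimized, to arbitrary accuracy, by a local estimator. ∎
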